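# On second-order conditions under one-sided curvature bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Bednařík and Pastor characterized the isolated minimizers of order 2 of ℓ-stable functions by lower Peano derivatives along rays. We replace ℓ-stability by a one-sided bound on second-order subjets, described by a closed cone $G$ and required only where the slope is too large for ℓ-stability. For lower semicontinuous functions on $\mathbb R^N$, $N\ge2$, the characterization holds on the whole resulting class if and only if the nonnegative supersolutions of $G$ on every hyperplane satisfy a Harnack inequality. For rotation invariant cones this is decided by a single matrix. For the cone of the normalized $m$-Laplacian it means $m>N-1$. Among the cones that do not depend on a nonzero gradient, we also determine those for which a uniform positive bound along almost every ray is sufficient.

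**Keywords** Peano derivative · ℓ-stable function · Isolated minimizer of order 2 · Second-order subjet · Harnack inequality

**Mathematics Subject Classification** 49K10 · 49J52 · 26B05 · 35D40

## 1 Introduction and preliminaries

A second-order condition is easiest to check when it involves only the restrictions of the function to rays. Such a condition can overlook a narrow valley that approaches the point tangentially to a ray, so it is sufficient only under some regularity assumption. This paper determines which one-sided curvature bounds of conic type can serve as that assumption.

Throughout, $N\ge2$, $|\cdot|$ is the Euclidean norm, $S$ is the unit sphere of $\mathbb R^N$, and $B(x,r)$ is a closed ball. Functions are real valued, and lsc means lower semicontinuous. We write $\operatorname{Sym}$ for the symmetric $N\times N$ matrices with their usual order.

For $h\in S$, the lower Dini and Peano derivatives are
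$$
f^\ell(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}t,\qquad
\underline f'^{\ell}_P(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)-tf^\ell(x;h)}{t^2/2}.
$$
We also put
$$
f^r(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t^2/2},\qquad
f^H(x;h)=\liminf_{t\downarrow0,\,h'\to h}\frac{f(x+th')-f(x)}{t^2/2},
$$
$$
\operatorname{gr}f(x)=\liminf_{y\to x,\,y\ne x}\frac{f(y)-f(x)}{|y-x|^2/2}.
$$
The point $x$ is an *isolated minimizer of order 2* if $\operatorname{gr}f(x)>0$. Clearly $f^H\le f^r$, and the compactness of $S$ gives
$$
\operatorname{gr}f(x)=\min_{h\in S}f^H(x;h).\tag{1}
$$

Ginchev, Guerraggio and Rocca [6] posed the following problem and showed that the $C^{1,1}$ functions solve it.

**Problem P** *Find classes of functions for which $x$ is a strict local minimizer whenever each $h\in S$ satisfies one of the conditions*

(i) $f^\ell(x;h)>0$,

(ii) $f^\ell(x;h)=0$ *and* $\underline f'^{\ell}_P(x;h)>0$.

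Note that "(i) or (ii)" is equivalent to $f^r(x;h)>0$. In particular, it holds at every isolated minimizer of order 2.

A function $f$ is *ℓ-stable at $x$* if there is $K>0$ such that $|f^\ell(y;h)-f^\ell(x;h)|\le K|y-x|$ for all $y$ near $x$ and all $h\in S$. Bednařík and Pastor obtained the following answer.

**Theorem 1** ([1, Theorem 6]) *Let $f$ be continuous near $x$ and ℓ-stable at $x$. Then $x$ is an isolated minimizer of order 2 if and only if (ii) holds for every $h\in S$.*

The continuity assumption was later shown to be redundant [2]. Pastor [12] identified ℓ-stability with a calmness property of the Clarke gradient, and there are vector and constrained versions of the theorem [5,15]. For arbitrary functions, isolated minimizers are characterized by Hadamard derivatives such as $f^H$, see [14], [13, Theorem 13.24] and [10]. These derivatives, however, involve all nearby directions. Ivanov [10, Lemma 2] recovered Theorem 1 from such a characterization, by an estimate which gives $f^H=f^r$ at stationary points of ℓ-stable functions. All these versions of the test along rays rest on a bound for first derivatives.

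We allow first derivatives to be arbitrarily large, provided that second derivatives are bounded from one side at the points concerned. The bound is encoded by a cone $G$ (Definitions 1 and 2), and Theorem 1 corresponds to the smallest cone. We prove the following for lsc functions.

- If $G$ has a Harnack property on every hyperplane and $f^r(x;\cdot)>-\infty$ on $S$, then $f^H(x;\cdot)=f^r(x;\cdot)$. The cone may vary with the direction (Theorem 3).
- The class defined by $G$ solves Problem P if and only if $G$ has this property. For rotation invariant $G$ the property is an explicit algebraic condition (Theorem 4).
- If the bound does not involve the gradient, then $\operatorname{gr}f(x)$ is the essential infimum of $f^r(x;\cdot)$ throughout the class exactly when the bound excludes all nonzero positive semidefinite matrices (Theorem 5).

The classification concerns the classes defined by cones. We do not describe every class that solves Problem P.

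Our tools come from the theory of viscosity solutions [4]. The idea of imposing an elliptic inequality only where the gradient is large is due to Imbert and Silvestre [9]. Lemma 2 uses the compactness method associated with Caffarelli [3], and the first step of Theorem 3 is a Phragmén–Lindelöf iteration. The threshold in Proposition 1 is a gradient dependent version, on a hyperplane, of the threshold for Hölder continuity found by Harvey and Lawson [7, Theorem 1.10]. For related estimates near low-dimensional subspaces, see [11].

A pair $(p,X)$ is a *subjet* of $f$ at $y$, written $(p,X)\in J^-f(y)$, if
$$
f(y+v)\ge f(y)+\langle p,v\rangle+\tfrac12\langle Xv,v\rangle+o(|v|^2).
$$
The same definition applies on subspaces. If $g\le f$ and $g(y)=f(y)$, then $J^-g(y)\subset J^-f(y)$. If $f$ is twice differentiable at $y$, then its subjets satisfy $p=f'(y)$ and $X\le f''(y)$. Hence, for a constant $c$,
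$$
(p,X)\in J^-\min\{f,c\}(y),\ p\neq0\quad\Longrightarrow\quad f(y)<c\ \text{ and }\ (p,X)\in J^-f(y).\tag{2}
$$

For $\Lambda\ge1$ put $P_\Lambda(X)=\operatorname{tr}X^+-\Lambda\operatorname{tr}X^-$, where $X^\pm\ge0$ are the positive and negative parts of $X$. The next result is an immediate consequence of the $L^\varepsilon$ estimate in [9]. We need it only for Theorem 5.

**Theorem 2** ([9]) *There are $\gamma_0>0$ and $T>1$, depending only on $N$ and $\Lambda$, with the following property. Let $u\ge0$ be lsc on $\{|\xi|<2\}$, and let $P_\Lambda(X)\le\Lambda|p|$ for all subjets of $u$ with $|p|\ge\gamma_0$. If $u\ge T$ on at least half of $\{|\xi|<1\}$ in measure, then $u\ge1$ on $\{|\xi|<1\}$.*

## 2 Main results

**Definition 1** A *jet cone* is a closed set $G\subset\mathbb R^N\times\operatorname{Sym}$ which contains $G_0:=\{0\}\times\operatorname{Sym}$ and satisfies
$$
(p,X)\in G,\quad a,b>0,\quad Y\le X\quad\Longrightarrow\quad(ap,bY)\in G.
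$$
No convexity is assumed. We call $G$ *rotation invariant* if $(Rp,RXR^T)\in G$ for all $(p,X)\in G$ and all orthogonal $R$.

**Definition 2** Let $G$ be a jet cone. A function $f$ is *$G$-controlled at $x$* if there is $K>0$ such that, for every $y\ne x$ near $x$ and every $(p,X)\in J^-f(y)$, some $q\in\mathbb R^N$ satisfies
$$
|p-q|\le K|y-x|,\qquad\Big(q,\ X-K\Big(1+\frac{|p|}{|y-x|}\Big)I\Big)\in G.\tag{3}
$$
It is *$G$-controlled at $x$ in the direction $h\in S$* if, for some $K>0$ and $\gamma\in(0,1)$, this holds at the points $y=x+\tau h+z$ with $0<\tau<\gamma$, $z\in h^\perp$ and $|z|<\gamma\tau$.

Taking $q=0$, we see that (3) places no restriction on subjets with $|p|\le K|y-x|$.

For a symmetric operator $X$ on $h^\perp$, let $X^0\in\operatorname{Sym}$ be its extension with $X^0h=0$. An lsc function $u$ on an open subset of $h^\perp$ is a *$(G,h)$-supersolution* if $(p,X^0)\in G$ for all its subjets $(p,X)$. This property is preserved by $u\mapsto au(r\,\cdot)+c$ for $a,r>0$ and, by (2), by $u\mapsto\min\{u,c\}$.

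**Definition 3** A jet cone $G$ has the *Harnack property in the direction $h$* if there is $C>1$ such that every nonnegative $(G,h)$-supersolution $u$ on the open unit ball of $h^\perp$ satisfies
$$
u(0)\le Cu(z)\quad\text{whenever }|z|\le1/C.
$$

In Lemmas 1–3, $G$ has the Harnack property in the direction $h$.

**Lemma 1** *There is $\rho\in(0,1/2)$ such that every nonnegative $(G,h)$-supersolution $v$ on the open unit ball satisfies $v(z)\ge\frac34v(0)$ for $|z|\le\rho$.*

*Proof* Put $a(r)=v(0)-\inf_{|z|<r}v(z)$ for $0<r\le1$. Definition 3, applied to $v(r\,\cdot)-\inf_{|z|<r}v$, gives $a(r)\le C(a(r)-a(r/C))$. Hence $a(C^{-j})\le(1-1/C)^jv(0)$. Choose $j$ with $(1-1/C)^j\le1/4$, and take $\rho<\min\{C^{-j},1/2\}$. □

We need a similar estimate for approximate supersolutions. The value at the origin can be lost in a limit, so we compare minima over balls instead.

**Lemma 2** *For all $L,\varepsilon>0$ there is $\delta>0$ with the following property. Let $u:B(0,1)\cap h^\perp\to[0,2]$ be lsc. Suppose that for each subjet $(p,X)$ of $u$ at an interior point there is $q\in\mathbb R^N$ with*
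$$
|p-q|\le L,\qquad\big(q,\ X^0-L(1+|p|)I\big)\in G.\tag{4}
$$
*Then $u(z)\ge u(0)-\varepsilon$ for $|z|\le\delta$.*

*Proof* Take $\rho$ from Lemma 1, and put
$$
m(r)=\min_{|z|\le r}u(z),\qquad d_k=m(\rho^{k+1})-m(\rho^k)\in[0,2].
$$
We claim that there is $k_0$, independent of $u$, such that
$$
d_{k+1}\le\tfrac12\max\{d_k,2^{-k}\}\quad\text{for }k\ge k_0.\tag{5}
$$
Granting this, we have $2^kd_k\le2^{k_0+1}$ for $k\ge k_0$. Lower semicontinuity gives $m(r)\to u(0)$ as $r\downarrow0$. Therefore
$$
u(0)-m(\rho^k)=\sum_{j\ge k}d_j\le2^{k_0+2-k},
$$
which proves the lemma.

Suppose that (5) fails for functions $u_n$ and indices $k_n\to\infty$. Let $r_n=\rho^{k_n}$, and let $\lambda_n$ be the number $d_{k_n+1}$ belonging to $u_n$. Then $\lambda_n>2^{-k_n-1}$, so $r_n/\lambda_n\to0$. Define
$$
v_n(z)=\min\Big\{3,\ \frac{u_n(r_nz)-\min_{|w|\le r_n}u_n(w)}{\lambda_n}\Big\},\qquad|z|\le1.
$$
These functions are nonnegative. The minimum $\mu_n$ of $v_n$ over $|z|\le\rho$ is less than 2, and the minimum over $|z|\le\rho^2$ is $\mu_n+1$. Passing to a subsequence, we may assume that $\mu_n\to\mu\le2$ and that points where $\mu_n$ is attained converge to some $z^*$. The lower limit
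$$
v(z)=\liminf_{n\to\infty,\ w\to z}v_n(w)
$$
is lsc and nonnegative, with $v(0)\ge\mu+1$ and $v(z^*)\le\mu$.

We check that $v$ is a $(G,h)$-supersolution. Let $(p,X)\in J^-v(z)$, $|z|<1$, and $\eta>0$. Put $X_\eta=X-\eta I$ on $h^\perp$, and let $\varphi$ be a quadratic polynomial with gradient $p$ at $z$ and Hessian $X_\eta$. Then $v-\varphi$ has a strict local minimum at $z$. Hence, along a subsequence, $v_n-\varphi$ has local minima at points $w_n\to z$ (cf. [4, Sect. 6]). Thus $(p_n,X_\eta)\in J^-v_n(w_n)$ with $p_n\to p$. By (2), (4) and rescaling, there are $q_n$ with
$$
|p_n-q_n|\le\frac{Lr_n}{\lambda_n},\qquad
\Big(q_n,\ X_\eta^0-L\Big(\frac{r_n^2}{\lambda_n}+r_n|p_n|\Big)I\Big)\in G.
$$
Letting $n\to\infty$ and then $\eta\downarrow0$, we obtain $(p,X^0)\in G$.

Lemma 1 now gives $\mu\ge\frac34(\mu+1)$, that is, $\mu\ge3$. This is a contradiction. □

The next lemma transfers a lower bound from a ray to a narrow cone around it.

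**Lemma 3** *Let $f$ be lsc near $0$ and $G$-controlled at $0$ in the direction $h$. For every $\varepsilon\in(0,1/2)$ there are $\delta,\tau_0>0$ with the following property. If $0<\tau<\tau_0$, $M\ge\tau^2$ and $f\ge-M$ on $B(0,2\tau)$, then*
$$
f(\tau h+z)\ge\min\Big\{M,\ \min_{|\sigma-1|\le\varepsilon}f(\sigma\tau h)\Big\}-\varepsilon M
$$
*for all $z\in h^\perp$ with $|z|\le\delta\tau$.*

*Proof* Let $K,\gamma$ be as in Definition 2, and put $\beta=\gamma/4$. Choose $\tau_0\le\gamma/2$ so that $f$ is lsc on $B(0,2\tau_0)$. Put $g=\min\{f,M\}$. By (2), $g$ satisfies (3) wherever $f$ does. For $z\in h^\perp$, $|z|\le1$, define
$$
u(z)=1+\min_{|\sigma-1|\le\varepsilon}\Big\{\frac{g(\tau\sigma h+\tau\beta z)}M+\frac{3(\sigma-1)^2}{\varepsilon^2}\Big\}.
$$
All points $y=\tau\sigma h+\tau\beta z$ occurring here lie in the region of Definition 2 and satisfy $\tau/2\le|y|\le2\tau$. Since $|g(y)|\le M$, the function $u$ is lsc with values in $[0,2]$. Moreover, the minimum is attained at some $\sigma$ with $|\sigma-1|<\varepsilon$.

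Let $(p,X)\in J^-u(z)$, $|z|<1$, and let $\sigma,y$ correspond to the minimum. Varying both $z$ and $\sigma$, we obtain a subjet $(\hat p,Y)\in J^-g(y)$ given by
$$
a\hat p=p-\frac{6\beta(\sigma-1)}{\varepsilon^2}h,\qquad
bY=X^0-\frac{6\beta^2}{\varepsilon^2}\,h\otimes h,
$$
where $a=\tau\beta/M$ and $b=\tau^2\beta^2/M\le1$. Let $\hat q$ be supplied by (3) for this subjet, and put $q=a\hat q$. Then
$$
|p-q|\le\frac6\varepsilon+2K,\qquad
\frac{b|\hat p|}{|y|}=\frac{\tau\beta\,|a\hat p|}{|y|}\le|p|+\frac6\varepsilon.
$$
Multiplying the two components of the pair in (3) by $a$ and $b$, we see that (4) holds with a constant $L$ depending only on $K$ and $\varepsilon$.

By Lemma 2, $u(z)\ge u(0)-\varepsilon$ for $|z|\le\delta'$, where $\delta'\in(0,1)$ does not depend on $\tau$ or $M$. Finally,
$$
u(z)\le1+\frac{f(\tau h+\tau\beta z)}M,\qquad
u(0)\ge1+\min_{|\sigma-1|\le\varepsilon}\frac{g(\sigma\tau h)}M.
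$$
The assertion follows with $\delta=\beta\delta'$. □

The following construction supplies all our counterexamples.

**Lemma 4** *Let $G$ be any jet cone and $h\in S$. Let $u_n\ge0$ be Lipschitz $(G,h)$-supersolutions on $\{z\in h^\perp:|z|<1/2\}$. Suppose that $u_n(0)\ge1$ and that $u_n(z_n)\to0$ for some $z_n\to0$. Then there is a function $f$, Lipschitz near $0$ and $G$-controlled at $0$, such that $f'(0)=0$, $f^r(0;v)>0$ for every $v\in S$, and $0$ is not a local minimizer.*

*Proof* Choose $\varepsilon_n\to0$ with $\varepsilon_n>u_n(z_n)+48|z_n|^2$. After discarding finitely many indices, we have $\varepsilon_n\le1/2$ and $|z_n|<1/4$. Choose $t_n\in(0,1]$ with $t_{n+1}\le t_n/2$ and $t_n\operatorname{Lip}(u_n)\le1$. The balls $D_n=B(t_nh,t_n/4)$ are disjoint, and $\frac34t_n\le|y|\le\frac54t_n$ on $D_n$. Let $\pi$ be the orthogonal projection onto $h^\perp$. Put
$$
w_n(y)=t_n^2\big(u_n(\pi y/t_n)-\varepsilon_n\big)+48|y-t_nh|^2,\qquad y\in D_n,
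$$
$$
f(y)=\begin{cases}\min\{|y|^2,w_n(y)\}&\text{if }y\in D_n,\\ |y|^2&\text{if }y\notin\bigcup_nD_n.\end{cases}\tag{6}
$$
On $\partial D_n$ we have $w_n\ge\frac52t_n^2>|y|^2$. Also $|f(y)|\le|y|^2$, and the $w_n$ have uniformly bounded Lipschitz constants. Thus $f$ is Lipschitz near $0$, and $f(0)=0$, $f'(0)=0$. Since $f(t_n(h+z_n))<0$, the origin is not a local minimizer.

On the ray $\mathbb R_+h$ we have $w_n\ge t_n^2/2$. If $v\in S\setminus\{h\}$, then $d=\operatorname{dist}(h,\mathbb R_+v)>0$, and $w_n\ge(48d^2-\varepsilon_n)t_n^2$ on $D_n\cap\mathbb R_+v$. Hence $f^r(0;v)>0$ for every $v\in S$.

It remains to verify (3). Let $y\ne0$ and $(p,X)\in J^-f(y)$. If $f(y)=|y|^2$, then $p=2y$ and we take $q=0$. Otherwise $f=w_n$ near $y$ for some $n$. Put
$$
q=p-96(y-t_nh),\qquad Y=X-97I.
$$
Then $|p-q|\le32|y|$, and $(q,Y+I)$ is a subjet at $y$ of the function $t_n^2u_n(\pi(\cdot)/t_n)$. This function is constant along $h$, so $q\in h^\perp$ and $\langle Yh,h\rangle\le-1$. Define a symmetric operator $Z$ on $h^\perp$ by
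$$
\langle Zv,v\rangle=\max_{s\in\mathbb R}\langle Y(v+sh),v+sh\rangle.
$$
The maximizer $s(v)$ is linear in $v$. Using the increments $v+s(v)h$ in the subjet inequality, we find that $(q,Z)$ is a subjet of $t_n^2u_n(\cdot/t_n)$ at $\pi y$. Hence $(q,Z^0)\in G$. Since $Y\le Z^0$, also $(q,Y)\in G$. Thus (3) holds with $K=97$. □

For invariant cones the Harnack property can be decided explicitly. Let $e_1$ be the first coordinate vector, and put
$$
A_N=\operatorname{diag}(1,\underbrace{-1,\dots,-1}_{N-2},0).
$$

**Proposition 1** *A rotation invariant jet cone $G$ has the Harnack property in a given direction $h$ if and only if $(e_1,A_N)\notin G$.*

*Proof* For $z\in h^\perp\setminus\{0\}$, use an orthonormal basis with first vector $-z/|z|$ and last vector $h$. In this basis, the gradient and the extended Hessian of $-\log|z|$ are positive multiples of $e_1$ and $A_N$.

If $(e_1,A_N)\in G$, then the functions $u_n(z)=\min\{1,-n^{-1}\log|z|\}$, with $u_n(0)=1$, are nonnegative $(G,h)$-supersolutions on the open unit ball. They tend to zero at every $z\ne0$, so the Harnack property fails.

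If $(e_1,A_N)\notin G$, then by closedness $(e_1,A_N-\alpha e_1\otimes e_1)\notin G$ for some $\alpha\in(0,1)$. The gradient and the extended Hessian of $\psi(z)=1-(2|z|)^\alpha$ are positive multiples of the two components of this pair. Let $u\ge0$ be a $(G,h)$-supersolution on the open unit ball. The function $u-u(0)\psi$ is nonnegative on $|z|=1/2$ and vanishes at $0$. A negative minimum over $|z|\le1/2$ would force $u(0)>0$ and would give a subjet $(p,X)$ of $u$ with $(p,X^0)\notin G$. Therefore $u\ge u(0)\psi$ on this ball, and Definition 3 holds with $C=2^{1+1/\alpha}$. □

We can now prove the extension of Theorem 1.

**Theorem 3** *Let $f$ be lsc near $x$. Suppose that for each $h\in S$ there is a jet cone $G_h$, with the Harnack property in the direction $h$, such that $f$ is $G_h$-controlled at $x$ in the direction $h$. If $f^r(x;h)>-\infty$ for every $h\in S$, then*
$$
f^H(x;h)=f^r(x;h)\quad\text{for all }h\in S,\qquad
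\operatorname{gr}f(x)=\min_{h\in S}f^r(x;h).
$$
*In particular, $x$ is an isolated minimizer of order 2 if and only if each $h\in S$ satisfies (i) or (ii).*

*Proof* We may assume that $x=0$ and $f(0)=0$.

*Step 1: a quadratic lower bound.* Put $\omega(r)=\max_{B(0,r)}(-f)$. For small $r$ this function is finite, nonnegative and nondecreasing. Given $h\in S$, choose $c_h\ge0$ with $f(sh)\ge-c_hs^2$ for small $s>0$. Apply Lemma 3 with $\varepsilon=1/8$ and $M=\tau^2+\omega(2\tau)$. Since $\tau\le|\tau h+z|$, we obtain
$$
-f(y)\le(4c_h+1)|y|^2+\tfrac18\omega(2|y|)
$$
for all small $y$ in an open cone containing $h$. Finitely many of these cones cover $S$. Hence there are $C_0,r_0>0$ with
$$
\omega(r)\le C_0r^2+\tfrac18\omega(2r),\qquad0<r\le r_0.\tag{7}
$$
For $\nu(r)=\omega(r)/r^2$ this reads $\nu(r)\le C_0+\nu(2r)/2$. So $\nu$ is bounded on the radii $2^{-k}r_0$. By monotonicity, $\omega(r)\le C_1r^2$ for small $r$ and some $C_1$.

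*Step 2: the exact bound.* Fix $h\in S$ and a real number $c$ with $2c<f^r(0;h)$. Then $f(sh)\ge cs^2$ for small $s>0$. Put $C_2=1+4C_1+4|c|$, and apply Lemma 3 with $M=C_2\tau^2$ and any $\varepsilon\in(0,1/2)$. For small $\tau$ we get
$$
f(\tau h+z)\ge\big(c-3\varepsilon|c|-\varepsilon C_2\big)\tau^2,\qquad z\in h^\perp,\ |z|\le\delta\tau.
$$
If $t\downarrow0$ and $h'\to h$, then $th'=\tau h+z$ with $\tau/t\to1$ and $z/\tau\to0$. Letting $\varepsilon\downarrow0$ therefore gives $f^H(0;h)\ge2c$. Thus $f^H(0;h)=f^r(0;h)$, and the remaining assertions follow from (1). □

The Harnack property cannot be weakened for any cone.

**Theorem 4** *For a jet cone $G$, the following statements are equivalent.*

(a) *$G$ has the Harnack property in every direction.*

(b) *If $f$ is lsc near $x$ and $G$-controlled at $x$, and each $h\in S$ satisfies (i) or (ii), then $x$ is an isolated minimizer of order 2.*

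(c) *If $f$ is Lipschitz near $x$ and $G$-controlled at $x$, $f'(x)=0$, and $\underline f'^{\ell}_P(x;h)>0$ for each $h\in S$, then $x$ is a local minimizer.*

*If $G$ is rotation invariant, they are also equivalent to $(e_1,A_N)\notin G$.*

*Proof* Theorem 3 gives (a)⇒(b), and (b)⇒(c) is obvious. The last assertion is Proposition 1.

Suppose that the Harnack property fails in a direction $h$. For each $n\ge3$ there are a nonnegative $(G,h)$-supersolution $v_n$ on the open unit ball and a point $z_n$ with $|z_n|\le1/n$ and $v_n(0)>nv_n(z_n)$. After scaling and truncation, we may assume that $0\le v_n\le2$, $v_n(0)=2$ and $v_n(z_n)<2/n$. For $k_n>32$ put
$$
u_n(z)=\min_{|w|\le3/4}\big\{v_n(w)+k_n|z-w|^2\big\},\qquad|z|<1/2.
$$
This function is Lipschitz, and $0\le u_n\le v_n$. Since $v_n$ is lsc, we can take $k_n$ so large that $u_n(0)\ge1$.

A minimizer $w$ satisfies $|z-w|<1/4$, so it is an interior point. For small $v$ we then have
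$$
v_n(w+v)-v_n(w)\ge u_n(z+v)-u_n(z).
$$
Hence $J^-u_n(z)\subset J^-v_n(w)$, and $u_n$ is a $(G,h)$-supersolution. Lemma 4 now gives a function that violates (c). □

When Theorem 4 is not applicable, one may still hope to use a positive lower bound for $f^r(x;h)$ that is independent of $h$. We settle this question for bounds on the Hessian alone. Let $\mathcal A\subset\operatorname{Sym}$ be a nonempty closed cone such that $Y\le X\in\mathcal A$ implies $Y\in\mathcal A$. Put $G(\mathcal A)=G_0\cup(\mathbb R^N\times\mathcal A)$.

**Theorem 5** (a) *Suppose that $\mathcal A$ contains no nonzero positive semidefinite matrix. If $f$ is lsc near $x$ and $G(\mathcal A)$-controlled at $x$, then*
$$
\operatorname{gr}f(x)=\operatorname*{ess\,inf}_{h\in S}f^r(x;h),
$$
*where $S$ carries surface measure. Thus $x$ is an isolated minimizer of order 2 if and only if $f^r(x;\cdot)$ is bounded below almost everywhere by a positive constant.*

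(b) *If $\mathcal A$ contains such a matrix, then there is a function $f$, Lipschitz near $0$ and $G(\mathcal A)$-controlled at $0$, for which $f'(0)=0$ and $f^r(0;\cdot)\equiv2$ on $S$, but $0$ is not a local minimizer.*

*Proof* (a) Let $x=0$ and $f(0)=0$. The inequality "$\le$" is obvious. Fix a real $c$ such that $2c$ is less than the essential infimum, and put
$$
w(y)=\max\{c|y|^2-f(y),0\},\qquad\omega(r)=\max_{B(0,r)}w,\qquad E=\{w>0\}.
$$
It suffices to prove that $\omega(r)=o(r^2)$. For almost every $h\in S$ we have $th\notin E$ for all small $t$. Dominated convergence in polar coordinates gives
$$
\operatorname{meas}(E\cap B(0,r))=o(r^N).\tag{8}
$$

On the compact set of matrices in $\mathcal A$ of norm one, $\operatorname{tr}X^-$ is positive. Hence $P_\Lambda\le0$ on $\mathcal A$ for some $\Lambda\ge1$.

Let $(p,X)$ be a subjet of $-w$ at a small $y\ne0$, with $|p|>(K+2|c|)|y|$. By (2), $(p+2cy,X+2cI)\in J^-f(y)$. The vector $q$ in (3) cannot be zero. It follows that $X-K_1(|p|/|y|)I\in\mathcal A$, where $K_1>0$ depends only on $K$ and $c$. Consequently,
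$$
P_\Lambda(X)\le\Lambda NK_1|p|/|y|.\tag{9}
$$

Take $\gamma_0,T$ from Theorem 2. Choose $C_3>2T(K+2|c|)/\gamma_0$, put $\theta=1-1/T$, and let $0<\beta\le\min\{1/4,1/(2NK_1)\}$. Fix a small $y\ne0$, and write $\tau=|y|$ and $m(r)=\sup_{|y'-y|<r}w(y')$. We claim that
$$
m(r)\le\theta m(2r)+C_3r\tau\tag{10}
$$
whenever $r\le\beta\tau$ and $E$ fills at most half of $B(y,r)$.

This is clear if $m(2r)\le C_3r\tau$. Otherwise consider
$$
u(\xi)=T\Big(1-\frac{w(y+r\xi)}{m(2r)}\Big),\qquad|\xi|<2.
$$
This function is lsc and nonnegative, and it equals $T$ on at least half of the unit ball. The points $y'=y+r\xi$ satisfy $\tau/2\le|y'|\le2\tau$. A subjet $(\tilde p,\tilde X)$ of $u$ with $|\tilde p|\ge\gamma_0$ corresponds to a subjet $(p,X)$ of $-w$ with
$$
|p|=\frac{m(2r)|\tilde p|}{Tr}>(K+2|c|)|y'|.
$$
By (9), $P_\Lambda(\tilde X)\le2\Lambda NK_1\beta|\tilde p|\le\Lambda|\tilde p|$. Theorem 2 gives $u\ge1$ on the open unit ball, and (10) follows.

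Fix $\beta$ and $k\in\mathbb N$. By (8), for all sufficiently small $y$, inequality (10) applies to each of the radii $2^{-j}\beta\tau$, $0\le j<k$. Iterating it, we get
$$
w(y)\le\theta^k\omega(2|y|)+2C_3\beta|y|^2.
$$
Here $k$ can be arbitrarily large and $\beta$ arbitrarily small. So for every $\varepsilon>0$ we have $\omega(r)\le\varepsilon(\omega(2r)+r^2)$ for small $r$. With $\varepsilon=1/8$ this is an inequality of the form (7), whence $\omega(r)=O(r^2)$. Since $\varepsilon$ is arbitrary, $\omega(r)=o(r^2)$.

(b) In this case $e\otimes e\in\mathcal A$ for some $e\in S$. Choose $h\in S\cap e^\perp$, and put
$$
u_n(z)=6\,|n\langle e,z\rangle-1|,\qquad z_n=e/n.
$$
If $(p,X)$ is a subjet of $u_n$, then the quadratic form $X^0$ is nonpositive on $e^\perp$. For every $\eta>0$ we therefore have $X^0-\eta I\le s\,e\otimes e$ for large $s$. Thus $X^0\in\mathcal A$, and Lemma 4 applies.

For the function (6), the inequality $f(y)<|y|^2$ at $y\in D_n$ requires $u_n(\pi y/t_n)<3$, that is,
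$$
\frac1{2n}<\frac{\langle e,y\rangle}{t_n}<\frac3{2n}.
$$
On a fixed ray, the middle term is either nonpositive or bounded below by a positive constant, uniformly in $n$ and $y\in D_n$. So the inequality can hold for only finitely many $n$. Hence $f(tv)=t^2$ for each $v\in S$ and all small $t>0$. □

## 3 Comparisons and examples

Let $f$ be ℓ-stable at $x$ with $f^\ell(x;\cdot)=0$. Any subjet $(p,X)$ at a nearby point $y$ satisfies
$$
\langle p,h\rangle\le f^\ell(y;h)\le K|y-x|\quad\text{for all }h\in S.
$$
So $f$ is $G_0$-controlled at $x$. Since $(e_1,A_N)\notin G_0$, the sufficient condition of Theorem 1 is the case $G=G_0$ of Theorem 4. Every other jet cone contains $G_0$.

*Example 1* For $m\ge1$, the normalized $m$-Laplacian defines the rotation invariant jet cone
$$
G^{(m)}=\{(p,X):|p|^2\operatorname{tr}X+(m-2)\langle Xp,p\rangle\le0\}.
$$
At $(e_1,A_N)$ the defining expression equals $m-(N-1)$. Thus the lsc $G^{(m)}$-controlled functions solve Problem P exactly when $m>N-1$. For such $m$ it is enough, in particular, that every subjet at every $y\ne x$ near $x$ satisfy
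$$
|p|\le K|y-x|\qquad\text{or}\qquad\operatorname{tr}X+(m-2)\frac{\langle Xp,p\rangle}{|p|^2}\le K.
$$

The case $m=2$ is an upper bound on the Laplacian. This class solves Problem P in the plane and in no higher dimension. On the other hand, Theorem 5(a) applies to it in every dimension. Hence for $N\ge3$, positivity on every ray and uniform positivity on almost every ray are really different tests.

*Example 2* The cone $\{(p,X):\langle Xp,p\rangle\le0\}$ does not contain $(e_1,A_N)$. So a one-sided bound on the second derivative in the direction of the gradient alone is enough in every dimension.

Likewise, let $\mathcal A_k$ consist of the matrices whose $k$ largest eigenvalues have a nonpositive sum, $1\le k\le N$. Then $A_N\notin\mathcal A_k$ exactly when $k\le2$. Thus the statements of Theorem 4 hold for $G(\mathcal A_k)$ exactly when $k\le2$, whereas Theorem 5(a) applies for all $k$.

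The next example shows that Theorem 4 is strictly more general than Theorem 1 in every dimension $N\ge2$.

*Example 3* Fix $h\in S$ and $A\in\operatorname{Sym}$, put $t_n=2^{-n}$, and define
$$
b_n(s)=\min\big\{1,\max\{0,-n^{-1}\log(4s)\}\big\},\qquad b_n(0)=1,
$$
$$
\varphi(y)=\sum_{n\ge1}t_n^2\,b_n\big(|y-t_nh|/t_n\big),\qquad f(y)=\langle Ay,y\rangle+\varphi(y).
$$
The summands are supported in the disjoint balls $B(t_nh,t_n/4)$, and $f$ is continuous.

Let $(p,X)\in J^-f(y)$, $y\ne0$. If $0<b_n(|y-t_nh|/t_n)<1$ for some $n$, then near $y$ the function $\varphi$ is a positive multiple of $-\log|\cdot-t_nh|$ plus a constant. Hence $(\varphi'(y),\varphi''(y))\in G^{(N)}$, and (3) holds with $q=p-2Ay$. At all other points, either $\varphi$ has a local maximum or it is locally Lipschitz with constant at most $7|y|$, and (3) holds with $q=0$.

Thus $f$ is $G^{(N)}$-controlled at $0$, and Theorems 3 and 4 apply, with $f^r(0;v)=2\langle Av,v\rangle$. However, the slopes of the $n$th summand come arbitrarily close to $4(\mathrm e/2)^n/n$, which tends to infinity. So $f$ is not Lipschitz near $0$. By [1, Proposition 1] it is not ℓ-stable at $0$. The condition of Huang and Ng [8, Theorem 2.9], with which Theorem 1 is compared in [1], is not applicable either, since it assumes local Lipschitz continuity.

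Finally, to detect an isolated minimizer it suffices to check (3) at the points where $f(y)<f(x)+\kappa|y-x|^2$, for one $\kappa>0$. Indeed, we may apply Theorem 3 to $\min\{f,\ f(x)+\kappa|\cdot-x|^2\}$, whose subjets at all other points have $p=2\kappa(y-x)$. If $f$ is Lipschitz near $x$ and $f^\ell(x;h)>0$, there are no points to check in a small truncated cone around $h$. For Lipschitz functions the curvature bound is therefore needed only near the directions with $f^\ell(x;h)=0$. This also covers the function $f(y)=|y|$, which, as noted in [1], lies outside the scope of Theorem 1.
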